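# The Price of Compressing Sparse and Structured Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Output compression replaces a regression with $K$ outputs by one with $m\ll K$ outputs, followed by decoding. We study how much risk this costs. Let the outputs lie in an arbitrary closed set $\mathcal Y\subseteq\mathbb R^K$ of doubling dimension $D$, and let $R^*$ be the least squared risk of a $\mathcal Y$-valued predictor. For $m\ge CD$, Gaussian compression with a new decoder attains expected risk $(1+O(D/m))R^*$ on every distribution. For $m=o(D)$, no encoder attains a bounded multiple of $R^*$, even if it is nonlinear and tuned to the distribution. The doubling dimension therefore characterizes the compressibility of every output structure. The rate $1/m$ improves quadratically on the Johnson–Lindenstrauss rate and is optimal. For $s$-sparse real outputs, we show that the minimax relative excess risk is of order $s/m+(s\log(eK/s)/m)^2$. For Precision@$s$ it is of order $s\log(eK/s)/m$.

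## 1 Introduction

In multi-output regression, a pair $(x,y)$ is drawn from a distribution $\mathcal D$. The output $y$ lies in a known closed set $\mathcal Y\subseteq\mathbb R^K$, and $\mathbb E\|y\|^2<\infty$. Predictions must also lie in $\mathcal Y$: they may have to be small portfolios, short lists of tags, or rankings. The risk and its optimum are
$$R(h):=\mathbb E\|h(x)-y\|^2,\qquad R^*:=\min_{h:\,h(x)\in\mathcal Y}R(h).$$
The optimal predictor returns a point of $\mathcal Y$ nearest to $\mu(x):=\mathbb E[y\mid x]$.

When $K$ is large, fitting all of $\mu$ is expensive. Hsu, Kakade, Langford and Zhang [2] proposed fitting a few random projections of $y$ instead. Li, Chen and Wang [1] developed this idea for their Sparse & High-dimensional-Output REgression (SHORE) model, in which outputs and predictions are $s$-sparse. They bound the prediction risk by $4/(1-\delta)$ times the compressed regression loss, where $\delta$ is a restricted isometry constant. Even with perfect regression, this bound averages at least $2R^*$, because $R^*\le2\mathbb E\|y-\mu(x)\|^2$. They leave open nonlinear learners, better encoders, and structures other than sparsity. These are parts of one question:

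> *For a given output structure, how many regressions are needed to predict almost as well as the best uncompressed predictor?*

An *$m$-dimensional scheme* consists of an encoder $\varphi:\mathcal Y\to\mathbb R^m$ and a decoder $\psi:\mathbb R^m\to\mathcal Y$. With perfect regression, it predicts
$$h_{\varphi,\psi}(x):=\psi\big(\mathbb E[\varphi(y)\mid x]\big).$$
This covers least squares on any label embedding, and cross-entropy on binary or hashed codes. The *price of compression* is
$$\mathsf P(\mathcal Y,m):=\inf_{\text{random }(\varphi,\psi)}\ \sup_{\mathcal D:\,R^*>0}\ \frac{\mathbb E R(h_{\varphi,\psi})-R^*}{R^*}.$$

### 1.1 Contributions and Paper Organization

**1.** We characterize compressibility for every $\mathcal Y$. A constant price is achievable if and only if $m$ is at least of the order of the doubling dimension $D$ (Theorems 1 and 2).

**2.** Above this threshold, the price is $O(D/m)$. The bound makes no assumption on $\mu$ and extends to imperfect, nonlinear learners. The decoder of [1] can lose order $1/\sqrt m$.

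**3.** We determine the price for sparse outputs up to universal constants (Theorems 3 and 4). With $L:=\log(eK/s)$:

| Outputs | Range of $m$ | Price |
|---|---|---|
| $s$-sparse real vectors (SHORE) | $CsL\le m\le K/46$ | $\Theta\big(s/m+(sL/m)^2\big)$ |
| sets of $s$ labels (Precision@$s$) | $CsL\le m\le\sqrt{sK}$ | $\Theta(sL/m)$ |

The upper bounds use linear encoders drawn without looking at the data. Each lower bound uses one distribution that is hard for all schemes. Thus learning the embedding, or making it nonlinear, does not improve these rates.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix. We report no experiments.

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The closed ball is $B(v,r)$. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides one. The vector $z_S$ keeps the coordinates of $z$ in $S$, and $\|z\|_{(s)}:=\max_{|S|\le s}\|z_S\|$. We write $\mathcal V_s^K$ for the $s$-sparse vectors and $\mathcal B_s^K$ for the binary vectors with exactly $s$ ones. On $\mathcal B_s^K$, squared loss equals $2s(1-\text{Precision@}s)$. A *Gaussian block* is an $m\times K$ matrix with independent $\mathcal N(0,1/m)$ entries.

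## 2 Literature Review

**Computational part.** Indyk and Naor [11] showed that $O(D\varepsilon^{-2}\log(1/\varepsilon))$ Gaussian projections preserve a $(1+\varepsilon)$-approximate nearest neighbor. The first step of our analysis follows their argument. Price and Woodruff [12] showed that $(1+\varepsilon)$-approximate sparse recovery of a general vector needs $\Omega(sL/\varepsilon)$ measurements, and about $s/\varepsilon^2$ if the answer must be $s$-sparse. An additive $1/m$ rate for individual label probabilities follows from the Count-Min sketch [13].

Our decoders combine known ingredients: low-$M^*$ estimates [17], one-step debiasing [18], and hashed estimates on a shortlist [14, 15]. *We show that a relative $1/m$ rate holds for every output structure. The lower bounds of [12] are avoided because $\mu(x)$ is an average of feasible outputs.*

**Statistical part.** Exact consistency of convex surrogates requires dimension $K-1$ for $K$-class classification [8], and exponential dimension for the Jaccard loss [10]. This motivates the partially or approximately consistent surrogates of [9, 10, 24].

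Our lower bounds adapt the superposition of geometric scales used for sparse recovery and heavy hitters [19, 20]. We put it in a self-similar form related to information dimension [21], and combine it with direct-sum arguments from communication complexity [22]. *Superposing distributions, rather than vectors, makes these bounds apply to nonlinear encoders with unlimited precision.*

**Specific results in multi-label classification.** The bound of [2], used at sparsity about $m/\log K$, estimates $\mu$ with normalized squared error $O(s\log K/m)$. Rounding that estimate to $s$ coordinates gives only the square root of this rate. The excess risk bound of Zhang and Scott [7] is proportional to the coherence of the code, which is $\Omega(m^{-1/2})$ for $m\le K/2$. Other encoders include learned projections [3, 4], Bloom filters [5] and hashing [6]. *To our knowledge, matching upper and lower bounds over all encoders were not previously available.*

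## 3 Main Results

### 3.1 Two-Stage Framework

**Definition 1.** Let $N(\mathcal Y)$ be the largest size of a subset of $\mathcal Y\cap B(v,r)$ with pairwise distances greater than $r/2$, over all $v\in\mathcal Y$ and $r>0$. The *doubling dimension* is $D:=\max\{1,\log N(\mathcal Y)\}$.

This agrees with the usual definition up to a constant factor. A finite set has $D\le\max\{1,\log|\mathcal Y|\}$. By a volume bound, any subset of a union of $M$ subspaces of dimension $s$ has $D\le\log M+s\log5$. In particular, $D\lesssim sL$ for $\mathcal V_s^K$ and $\mathcal B_s^K$.

**Training stage.** Draw three matrices $\Phi_1,\Phi_2,\Phi_3\in\mathbb R^{m\times K}$. Fit a regressor $g_i$ to the responses $\Phi_iy$. The total dimension is $3m$, which affects only constants.

**Assumption 1.** The blocks are independent of each other and of the training sample. Each $g_i$ depends only on the sample, on $\Phi_i$, and on its own random bits.

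We condition on the sample throughout. The regression error is measured by
$$\beta(x):=\max_i\big(\mathbb E\|g_i(x)-\Phi_i\mu(x)\|^8\big)^{1/8},\qquad \mathcal E:=\mathbb E_x\,\beta(x)^2.$$
Least squares, kernel ridge regression and nearest-neighbor averaging are linear in the responses. For such learners, $g_i=\Phi_if$, where $f$ is the uncompressed fit, which is never computed. With Gaussian blocks, $\mathcal E\lesssim\mathbb E\|f(x)-\mu(x)\|^2$.

**Prediction stage.** Put $u_i:=g_i(x)$ and $\eta:=D/m$. Ties are broken measurably.

> **Algorithm 1 (arbitrary structure).**
>
> 1. Find $v_0\in\arg\min_{v\in\mathcal Y}\|\Phi_1v-u_1\|$.
> 2. Over probability measures $q$ on $\mathcal Y$, minimize
> $$J(q):=\|\Phi_2\,\mathbb E_qy-u_2\|^2+\eta\,\mathbb E_q\|y-v_0\|^2.$$
> Let $\hat\mu$ be the mean of a minimizer $\hat q$.
> 3. Set $\tilde\mu:=\hat\mu+\Phi_3^\top(u_3-\Phi_3\hat\mu)$. Return a point $\hat y\in\mathcal Y$ nearest to $\tilde\mu$.

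**Remark 1.** Step 1 is the prediction problem of [1]. Step 2 is convex, and each of its Frank–Wolfe subproblems is a Euclidean projection onto $\mathcal Y$. Step 3 is one more projection. We claim no running time for arbitrary $\mathcal Y$. Section 3.3 gives efficient decoders for sparse outputs.

### 3.2 Analysis for Arbitrary Output Structures

**Theorem 1.** *Let $\mathcal Y$ be closed, let $m\ge CD$, and use Gaussian blocks under Assumption 1. For every $\mathcal D$, Algorithm 1 satisfies*
$$\mathbb E R(\hat y)\le\Big(1+\frac{CD}m\Big)R^*+C\big(\sqrt{R^*\mathcal E}+\mathcal E\big).$$

The proof is in Appendix A.1. The conditional mean is an average of points of $\mathcal Y$ whose spread is already charged to $R^*$. Step 2 uses this to locate the mean within about $\sqrt{\eta R^*}$. Step 3 measures only the residual, which gains another factor $\sqrt\eta$ in the directions that affect rounding.

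**Theorem 2.** *For every closed $\mathcal Y$ and every $m$, there is a distribution on which all $m$-dimensional schemes satisfy*
$$R(h_{\varphi,\psi})\ge\frac{e^{D/(4m)}-1}{128}\,R^*.$$

The proof is in Appendix A.2. Together, the two theorems give the characterization.

**Corollary 1.** *For every closed $\mathcal Y$ and $0<\varepsilon\le1$, the least $m\ge1$ with $\mathsf P(\mathcal Y,m)\le\varepsilon$ lies between $cD$ and $CD/\varepsilon$.*

Subspaces attain the lower end. By Theorem 4, $\mathcal B_s^K$ attains the upper end.

**Remark 2 (other losses).** Theorem 1 applies to every loss on $N$ outcomes of the form $\|\Psi(v)-\Psi(y)\|^2$, by taking $\mathcal Y$ to be the image of $\Psi$. Examples are the 0–1, Hamming, Kendall and Jaccard losses. In each case, $O(\varepsilon^{-1}\log N)$ regressions give expected risk $(1+\varepsilon)R^*$.

**Remark 3 (finite samples).** Suppose $\|y\|\le1$ and $\mu$ is linear in $x\in\mathbb R^d$. For least squares on a fixed design of $n\ge d$ points, the hat matrix has trace at most $d$. The expected in-sample error of $f$ is therefore at most $d/n$. Theorem 1 then gives in-sample excess risk $O(D/m+\sqrt{d/n})$.

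**Remark 4 (Step 1 alone is insufficient).** Let $\mathcal Y=\mathcal V_1^K$ and $m\ge2$. Let $y=e_1$ with probability $\frac12+\gamma$, and $y=e_2$ otherwise. Put $a_i:=\mu_i\|\Phi e_i\|$, and let $\theta$ be the angle between the first two columns. The decoder of [1] maximizes $\langle\Phi e_i,\Phi\mu\rangle^2/\|\Phi e_i\|^2$. The first two scores differ by $(a_1^2-a_2^2)\sin^2\theta$. For $\gamma=c/\sqrt m$, this is negative with constant probability, and the excess risk is then at least $2\gamma$.

### 3.3 Sharp Bounds for Sparse Outputs

Let $\mathcal Y=\mathcal V_s^K$, $CsL\le m\le K$, and $k:=\lfloor cm/L\rfloor\ge s$. We use three different blocks.

- $\Phi_1$ is a fixed matrix with restricted isometry constant $\delta_{2k}\le1/2$, with its columns multiplied by independent random signs. Such a matrix exists for small enough $c$ [25, Chapter 9].
- $\Phi_2$ is a Gaussian block.
- $\Phi_3e_i=\varsigma_ie_{\pi(i)}$. The signs $\varsigma_i$ and buckets $\pi(i)\in[m]$ are two independent families, each uniform and pairwise independent.

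> **Algorithm 2 (sparse outputs).**
>
> 1. Let $\hat\mu$ minimize $C_1\|z\|_1+C_2\sqrt k\,\|\Phi_1z-u_1\|$, with $C_1,C_2$ from Fact 2 in Appendix A.5.
> 2. Set $\tilde\mu:=\hat\mu+\Phi_2^\top(u_2-\Phi_2\hat\mu)$. Let $\mathcal J$ index its $s+\lceil sL\rceil$ largest entries in absolute value.
> 3. Set $\bar\mu:=\hat\mu+\Phi_3^\top(u_3-\Phi_3\hat\mu)$. Return the best $s$-sparse approximation $\hat y$ of $\bar\mu_{\mathcal J}$.

Step 1 is a second-order cone program. The other steps are matrix products and sorting.

**Theorem 3.** *Suppose $g_i=\Phi_if$ for a function $f$ independent of the blocks. Put $\mathcal E_f:=\mathbb E\|f(x)-\mu(x)\|^2$. For every $\mathcal D$, Algorithm 2 satisfies*
$$\mathbb E R(\hat y)-R^*\lesssim\Big(\frac sm+\frac{s^2L^2}{m^2}\Big)R^*+\sqrt{R^*\mathcal E_f}+\mathcal E_f.$$

Decoding can also avoid scanning the $K$ outputs.

**Proposition 1.** *Replace $L$ by $\log(eK)$. There is a linear encoder with $O(m)$ rows and a decoder using $m\operatorname{polylog}K$ operations for which the bound of Theorem 3 holds after excluding, for each $x$, an event of probability at most $K^{-10}$.*

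Both results are proved in Appendix A.3. The next theorem, proved in Appendix A.4, shows that the rates are optimal.

**Theorem 4.** *In each case below, there is a distribution on which every $m$-dimensional scheme satisfies $R(h_{\varphi,\psi})\ge(1+c\varepsilon_m)R^*$.*

*(a) For $\mathcal Y=\mathcal B_s^K$ and $CsL\le m\le\sqrt{sK}$, one may take $\varepsilon_m=sL/m$.*

*(b) For $\mathcal Y=\mathcal V_s^K$ and $CsL\le m\le K/46$, one may take $\varepsilon_m=s/m+(sL/m)^2$.*

Consequently, for $0<\varepsilon\le c$, the number of regressions needed for risk $(1+\varepsilon)R^*$ in SHORE is
$$\Theta\Big(\frac s\varepsilon+\frac{s\log(eK/s)}{\sqrt\varepsilon}\Big),$$
as long as this quantity is below $cK$.

## 4 Conclusion and Future Directions

The doubling dimension determines when an output structure can be compressed, and the price above that threshold is $O(D/m)$. For sparse outputs, data-independent linear encoders attain the minimax price.

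Three questions remain. First, the exact decay of $\mathsf P(\mathcal Y,m)$ depends on more than $D$, and we have no formula for general $\mathcal Y$. Second, our lower bounds concern conditional means of codes, so they do not cover surrogates such as the quantile losses of [24]. Third, our hard distributions place no restriction on the input. A learned encoder may do better when $\mu$ is linear in few features.

## A Appendix

For a fixed $x$, let $p$ be the conditional law of $y$, let $\mu$ be its mean, and let $v^*\in\mathcal Y$ be nearest to $\mu$. Define
$$\rho^2:=\mathbb E_p\|y-v^*\|^2,\qquad \operatorname{ex}(v):=\|v-\mu\|^2-\|v^*-\mu\|^2.$$
Then $\|v^*-\mu\|\le\rho$, $\mathbb E_x\rho^2=R^*$, and $R(h)-R^*=\mathbb E_x\operatorname{ex}(h(x))$. The lemmas and quoted facts are collected in Appendix A.5.

### A.1 Proof of Theorem 1

We prove the pointwise bound
$$\mathbb E\operatorname{ex}(\hat y)\lesssim\eta\rho^2+\rho\beta+\beta^2.\tag{1}$$
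Integrating over $x$ and applying Cauchy–Schwarz gives the theorem.

Write $u_i=\Phi_i\mu+\xi_i$. The three pairs $(\Phi_i,\xi_i)$ are independent. We use only the bound $\mathbb E\|\xi_i\|^8\le\beta^8$, so we may assume $\beta>0$ and pass to the limit. Put $\sigma:=\rho+\beta$.

**Step 1: $v_0$ is within $O(\sigma)$ of $v^*$.** Let
$$A_j:=\{v\in\mathcal Y:2^j\sigma<\|v-v^*\|\le2^{j+1}\sigma\},$$
where $j$ exceeds a large constant. By Lemma 1, $A_j$ is covered by at most $e^{D(j+1)}$ balls of radius $\sigma$. Their centers $w\in\mathcal Y$ may be taken to satisfy $\|w-v^*\|\ge2^{j-1}\sigma$.

The chi-squared bound $\Pr(\|\Phi_1z\|\le t\|z\|)\le(\sqrt e\,t)^m$ gives, for each center,
$$\Pr\big(\|\Phi_1(w-v^*)\|\le4\cdot2^{j/2}\sigma\big)\le(14\cdot2^{-j/2})^m.$$
By Fact 1 and Lemma 1, except with probability $2e^{-jm}$,
$$\sup_{v\in\mathcal Y\cap B(w,\sigma)}\|\Phi_1(v-w)\|\le C\sqrt j\,\sigma\le2^{j/2}\sigma.$$
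Since $m\ge CD$, a union bound shows that, except with probability $2^{-4j}$,
$$\|\Phi_1(v-v^*)\|>3\cdot2^{j/2}\sigma\quad\text{for all }v\in A_j.\tag{2}$$
By Borel–Cantelli, the objective defining $v_0$ is almost surely coercive on $\mathcal Y$, so its minimum is attained.

Optimality gives $\|\Phi_1(v_0-v^*)\|\le2\|\Phi_1v^*-u_1\|$. The right side has $L^8$ norm $O(\sigma)$. Markov's inequality and (2) therefore give $\Pr(v_0\in A_j)\lesssim2^{-4j}$. Summing over $j$,
$$\mathbb E\|v_0-v^*\|^2\lesssim\sigma^2.\tag{3}$$

**Step 2: $\hat\mu$ is close to $\mu$.** The minimum of $J$ is attained. Indeed, a minimizing sequence has bounded second moments, so a subsequence converges weakly and its means converge.

Condition on $v_0$, and put
$$\lambda:=\sigma+\|v_0-v^*\|,\qquad a^2:=\lambda^2+\beta^2/\eta,\qquad U:=1+\|\xi_2\|^2/\beta^2.$$
Then
$$J(\hat q)\le J(p)\le\|\xi_2\|^2+\eta\lambda^2\le\eta a^2U.$$
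Thus both $p$ and $\hat q$ have second moment at most $a^2U$ about $v_0$.

Let $T:=T(v_0,a)$ and $\omega_a$ be as in Lemma 1. Since $\omega_a(t)\le2a+t^2/a$, both $\mu-v_0$ and $\hat\mu-v_0$ lie in $3aU\cdot T$. Hence $r:=\mu-\hat\mu$ lies in $6aU\cdot T$. Moreover,
$$\|\Phi_2r\|\le\|\xi_2\|+\sqrt{J(\hat q)}\le2a\sqrt{\eta U}.$$
With $Z:=\sup_{t\in T}\big|\|\Phi_2t\|-\|t\|\big|$, it follows that
$$\|r\|\le2a\sqrt{\eta U}+6aUZ.$$
We have $\mathbb EU^4\lesssim1$, and Fact 1 gives $\mathbb EZ^4\lesssim\eta^2$. By Cauchy–Schwarz, $\mathbb E[\|r\|^2\mid v_0]\lesssim\eta a^2$. Using (3),
$$\mathbb E\|r\|^2\lesssim\eta\rho^2+\beta^2.\tag{4}$$

**Step 3: correction and rounding.** Condition on $r$. We have
$$\tilde\mu-\mu=(\Phi_3^\top\Phi_3-I)r+\Phi_3^\top\xi_3.$$
Now put $\nu:=\sqrt\eta\,\|r\|+\beta$, $a:=\rho+\nu$, $T:=T(v^*,a)$, and
$$X:=\sup_{t\in T}|\langle t,\tilde\mu-\mu\rangle|.$$
Lemma 2 bounds the contribution of the first summand to $X$. The second contributes at most $\|\xi_3\|\sup_T\|\Phi_3t\|$, whose $L^4$ norm is $O(\beta)$ by Fact 1 and Cauchy–Schwarz. Therefore $\mathbb E[X^4\mid r]\lesssim\nu^4$.

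Let $E:=\operatorname{ex}(\hat y)$. Expanding $\|\hat y-\tilde\mu\|^2\le\|v^*-\tilde\mu\|^2$ gives
$$E\le2\langle\hat y-v^*,\tilde\mu-\mu\rangle\le2X\,\omega_a(\|\hat y-v^*\|).$$
Also $\|\hat y-v^*\|\le\sqrt E+2\rho\le\sqrt E+2a$. Hence $E\lesssim Xa+XE^{3/4}a^{-1/2}$, which implies
$$E\lesssim Xa+X^4/a^2.$$
Since $\nu\le a$, we obtain $\mathbb E[E\mid r]\lesssim\nu a=\rho\nu+\nu^2$. By (4), $\mathbb E\nu^2\lesssim\eta^2\rho^2+\beta^2$. This proves (1). ∎

### A.2 Proof of Theorem 2

In every lower bound, we draw a random law $p$ on a fixed finite subset of $\mathcal Y$, let $x$ be its probability vector, and draw $y\sim p$. The decoder sees $\mathbb E_p\varphi(y)$. This is linear in $x$, so linear regression is well specified for every encoder.

The claim is trivial if $D\le4\log2$. Otherwise, after rescaling, choose $e^D$ points of $\mathcal Y$ with pairwise distances in $(1/2,2]$. Let $Y_0,Y_1,\dots$ be independent and uniform on these points. Put
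$$\kappa:=e^{-D/(4m)},\qquad p:=(1-\kappa)\sum_{j\ge0}\kappa^j\delta_{Y_j}.$$
Comparison with the prediction $Y_0$ shows that $R^*\le4\kappa$.

By Lemma 3, $I(Y_0;\mathbb E_p\varphi)\le D/4$. By Fano's inequality, no rule identifies $Y_0$ with probability above $(D/4+\log2)/D\le1/2$. A prediction within distance $1/4$ of $Y_0$ identifies it. Hence $R(h_{\varphi,\psi})\ge(1-\kappa)/32$. Dividing by $4\kappa$ proves the theorem. ∎

### A.3 Proofs of Theorem 3 and Proposition 1

Put $\eta:=sL/m$ and $b:=f(x)-\mu$. It suffices to prove
$$\mathbb E\operatorname{ex}(\hat y)\lesssim(s/m+\eta^2)\rho^2+\rho\|b\|+\|b\|^2.\tag{5}$$
Let $S$ index the $s$ largest entries of $\mu$ in absolute value. Take $v^*=\mu_S$, and put $t:=\mu-\mu_S$ and $\tau:=\min_{i\in S}|\mu_i|$.

**Step 1: the risk controls the tail of $\mu$.** If an $s$-sparse $y$ has $j$ nonzero entries outside $S$, it vanishes on at least $j$ entries of $S$. Thus
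$$\|y-v^*\|^2\ge j\tau^2+\|y_{S^c}\|^2\ge2\tau\|y_{S^c}\|_1.$$
Also $\|y_{S^c}\|_1\le\sqrt s\,\|y-v^*\|$. Taking expectations gives
$$\|t\|\le\rho,\qquad\|t\|_1\le\sqrt s\,\rho,\qquad\tau\|t\|_1\le\rho^2.\tag{6}$$

**Step 2: the first two estimates.** Compare the objective defining $\hat\mu$ at $\hat\mu$ and at $\mu$. With the triangle inequality, this gives
$$C_1(\|\hat\mu\|_1-\|\mu\|_1)+C_2\sqrt k\,\|\Phi_1(\hat\mu-\mu)\|\le2C_2\sqrt k\,\|\Phi_1b\|.$$
Fact 2 then yields
$$\|\hat\mu-\mu\|_1+\sqrt k\,\|\hat\mu-\mu\|\lesssim\|t\|_1+\sqrt k\,\|\Phi_1b\|.\tag{7}$$
The random signs give $\mathbb E\|\Phi_1b\|^2\le\frac32\|b\|^2$.

Let $r:=f(x)-\hat\mu$. Split it as $r=r'+r''$, where $r':=\mu-\hat\mu$ if $\sqrt k\,\|\Phi_1b\|\le\|t\|_1$, and $r':=0$ otherwise. By (6) and (7),
$$\|r'\|_1\lesssim\|t\|_1,\qquad\mathbb E\|r''\|^2\lesssim\|b\|^2,\qquad\mathbb E\|r\|^2\lesssim\eta\rho^2+\|b\|^2.\tag{8}$$
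The error $w:=\tilde\mu-\mu$ equals $b+(\Phi_2^\top\Phi_2-I)r$. Lemmas 1 and 2, applied to $\mathcal V_s^K\cap B(0,1)$, give
$$\mathbb E\|w\|_{(s)}^2\lesssim\eta^2\rho^2+\|b\|^2.\tag{9}$$

**Step 3: the shortlist contains a good support.** Let $\theta:=\min_{j\in\mathcal J}|\tilde\mu_j|$. The set $\mathcal J\setminus S$ has at least $sL\ge s$ elements. Averaging $|\tilde\mu_j|$ over it and using (6),
$$\sqrt s\,\theta\le\rho/L+\|w\|_{(s)}.$$
Replace each $i\in S\setminus\mathcal J$ by a distinct $j\in\mathcal J\setminus S$, without looking at $\Phi_3$. This produces an $s$-set $S'$ with $S\cap\mathcal J\subseteq S'\subseteq\mathcal J$. For each replacement, $|\mu_i|\le\theta+|w_i|$ and $|\mu_j|\ge\theta-|w_j|$, so
$$\mu_i^2-\mu_j^2\le2\theta(|w_i|+|w_j|)+w_i^2.$$
Summing gives
$$\operatorname{ex}(\mu_{S'})\le4(\rho/L)\|w\|_{(s)}+5\|w\|_{(s)}^2.$$
By (9) and $\eta/L=s/m$, its expectation is bounded by the right side of (5).

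**Step 4: selection within the shortlist.** Condition on $\Phi_1,\Phi_2$. For a fixed $z$, put $\zeta(z):=(\Phi_3^\top\Phi_3-I)z$. Pairwise independence gives
$$\mathbb E|\zeta_i(z)|\le\|z\|_1/m,\qquad\mathbb E\zeta_i(z)^2\le\|z\|^2/m.\tag{10}$$
Write $\Delta:=(\bar\mu-\mu)_{\mathcal J}=\Delta'+\Delta''$, where $\Delta':=\zeta(r')_{\mathcal J}$ and $\Delta'':=(b+\zeta(r''))_{\mathcal J}$.

Let $\hat S$ be the selected $s$-set. Since $\hat y$ is at least as close to $\bar\mu_{\mathcal J}$ as $\mu_{S'}$ is,
$$\operatorname{ex}(\hat y)-\operatorname{ex}(\mu_{S'})\le2\langle\hat y-\mu_{S'},\Delta\rangle
=2\langle\Delta_{\hat S}+\mu_{\hat S\setminus S'}-\mu_{S'\setminus\hat S},\Delta\rangle.$$
Pair the indices $i\in S'\setminus\hat S$ with the indices $j\in\hat S\setminus S'$. Each such $j$ lies outside $S$, so $|\mu_j|\le\tau$. The selection rule gives $|\mu_i|\le|\mu_j|+|\Delta_i|+|\Delta_j|$. The inner product is therefore at most
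$$3\|\Delta\|^2+\sum_{(i,j)}|\mu_j|(|\Delta_i|+|\Delta_j|)
\le3\|\Delta\|^2+2\rho\|\Delta''\|+\sum_j|t_j||\Delta'_j|+\tau\sum_{i\in S'}|\Delta'_i|.$$
Since $|\mathcal J|\lesssim\eta m$, (8) and (10) give
$$\mathbb E\|\Delta\|^2\lesssim\eta^2\rho^2+\|b\|^2,\qquad\mathbb E\|\Delta''\|\lesssim\|b\|.$$
The two sums have conditional expectation at most $(\|t\|_1+s\tau)\|r'\|_1/m$. By (6) and (8), this is $O(s\rho^2/m)$. This proves (5). ∎

**Proof of Proposition 1.** Replace the first two blocks by the sketch of Fact 3. Use its output as both $\hat\mu$ and $\tilde\mu$, and condition on a successful draw.

The entries of $\mu$ outside its $2k$ largest have Euclidean norm at most $\|t\|_1/\sqrt k$. Hence
$$\|\hat\mu-f(x)\|_\infty\le\|t\|_1/k+\|b\|/\sqrt k,$$
which implies (9).

Let $G$ consist of the support of $\hat\mu$ and the indices of the $2k$ largest entries of $\mu$. Then $|G|=O(k)$, so $\|(\hat\mu-\mu)_G\|\lesssim\|t\|_1/\sqrt k+\|b\|$. Outside $G$, the error is a part of the tail of $\mu$ bounded above. Thus (7) holds with $\|b\|$ in place of $\|\Phi_1b\|$, and (8) follows.

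Steps 3 and 4 now apply unchanged. The remaining computation touches only $O(k+sL)$ coordinates. ∎

### A.4 Proof of Theorem 4

**Step 1: a common construction.** Choose integers $N,M$ with $NsM\le K$, and index $NsM$ labels by $(n,\ell,i)\in[N]\times[s]\times[M]$. For an array $X\in[M]^{N\times s}$, let $P(X)$ be uniform on the $N$ vectors
$$\sum_{\ell=1}^se_{(n,\ell,X_{n\ell})},\qquad n\in[N].$$
We say that $X$ *chooses* the labels in these vectors, and identify each row $X_n$ with its $s$ labels. For independent uniform arrays $X^{(0)}=X,X^{(1)},\dots$, put
$$P^\sharp(X):=\frac89\sum_{j\ge0}9^{-j}P(X^{(j)}),\qquad A:=\mathbb E_{P^\sharp(X)}\varphi.$$
Under $P^\sharp(X)$, a label chosen by $X$ has marginal in $[\frac8{9N},\frac1N]$. Every other label has marginal at most $\frac1{9N}$.

Lemma 3 gives $I(X;A)\le m\log9$. The rows are independent, so $\sum_nI(X_n;A)\le I(X;A)$. Let $n_*$ be an independent uniform row index and put $Z:=X_{n_*}$. Then
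$$I(Z;A\mid n_*)\le\frac{m\log9}N.\tag{11}$$
Below, $V$ is the support of the prediction, so $|V|\le s$.

**Step 2: the cost of finding the right labels.** Suppose $CsL\le m\le\sqrt{sK}$. Then $K/s\ge C^2$. Set
$$M:=\lfloor\sqrt{K/s}\rfloor,\qquad N:=\Big\lceil\frac{100m}{s\log M}\Big\rceil.$$
For large $C$, we have $\log M\ge20$, $N\le M/10$ and $N\lesssim m/(sL)$. In particular, $NsM\le K$.

Let $X'$ agree with $X$ in row $n_*$ and be independent and uniform elsewhere. Form $P^\sharp(X')$ and $A'$ using fresh auxiliary arrays. Take
$$p:=\tfrac12\big(P^\sharp(X)+P^\sharp(X')\big).$$
The decoder sees $(A+A')/2$. Given $(n_*,Z)$, the vectors $A$ and $A'$ are independent. By (11),
$$I(Z;V\mid n_*)\le I(Z;A\mid n_*)+I(Z;A'\mid n_*)\le\frac{s\log M}{20}.$$
Lemma 4, applied conditionally on $n_*$, gives $\mathbb E|V\cap Z|\le s/10$.

Call a label *common* if both $X$ and $X'$ choose it. The expected number of common labels outside row $n_*$ is at most $Ns/M\le s/10$. Thus the number $Q$ of common labels in $V$ satisfies $\mathbb EQ\le s/5$.

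There are at least $s$ common labels, each with marginal in $[\frac8{9N},\frac1N]$. All other marginals are at most $\frac5{9N}$.

For $\mathcal Y=\mathcal B_s^K$, the excess risk is twice the deficit in the sum of the selected marginals. Its expectation is at least
$$\frac2N\Big(\frac{8s}9-\frac{5s}9-\mathbb EQ\Big)\ge\frac{4s}{15N}.$$
Since $R^*\le2s$, part (a) follows.

For $\mathcal Y=\mathcal V_s^K$, the excess risk is at least $\|\mu\|_{(s)}^2-\|\mu_V\|^2$. Its expectation is at least
$$\frac1{N^2}\Big(\frac{64s}{81}-\frac{25s}{81}-\mathbb EQ\Big)\ge\frac s{4N^2}.$$
Since $R^*\le s$, the relative excess risk is at least $c(sL/m)^2$.

**Step 3: the cost of resolving near ties.** Suppose $s\le m\le K/46$ and $\mathcal Y=\mathcal V_s^K$. Take $M:=2$ and $N:=\lceil22m/s\rceil$, so that $NsM\le46m\le K$. Let $H$ be uniform on the two vectors $\sum_\ell e_{(n_*,\ell,i)}$, $i\in\{1,2\}$. Put
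$$p:=\tfrac12\big(P^\sharp(X)+H\big).$$
Given $n_*$, the decoder's input is a function of $A$. By (11), $I(Z;V\mid n_*)\le s/10$. Lemma 4 gives
$$\mathbb E|V\cap Z|\le\frac{0.6s}{\log2}\le\frac{7s}8.$$

Labels in $Z$ have marginal at least $\frac14+\frac4{9N}$. All others have marginal at most $\frac14+\frac1{18N}$. The squares of these bounds differ by at least $\frac7{36N}$. Hence the excess risk is at least $\frac7{36N}|Z\setminus V|$, whose expectation is at least $\frac{7s}{288N}$. Since $R^*\le s$, the relative excess risk is at least $cs/m$.

For $m\le\sqrt{sK}$, the harder of the two distributions proves (b). For $m>\sqrt{sK}$,
$$(sL/m)^2\le(s/m)\,L^2\sqrt{s/K}\lesssim s/m,$$
so Step 3 alone suffices. ∎

### A.5 Technical Lemmas

For a bounded set $T$, let $\operatorname{rad}(T):=\sup_{t\in T}\|t\|$ and $\gamma(T):=\mathbb E\sup_{t\in T}|\langle G,t\rangle|$, where $G$ is a standard Gaussian vector. We use three published results.

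**Fact 1** (matrix deviation [23]). For a Gaussian block $\Phi$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{t\in T}\big|\|\Phi t\|-\|t\|\big|\le C\,\frac{\gamma(T)+u\operatorname{rad}(T)}{\sqrt m}.$$

**Fact 2** ([25, Theorems 4.25 and 6.13]). There are universal constants $C_1,C_2>0$ with the following property. If $\delta_{2k}(\Phi)\le1/2$, then for all $z,\mu$ and $q\in\{1,2\}$,
$$k^{1-1/q}\|z-\mu\|_q\le C_1\big(\|z\|_1-\|\mu\|_1+2\sigma_k(\mu)_1\big)+C_2\sqrt k\,\|\Phi(z-\mu)\|.$$
Here $\sigma_k(\mu)_q$ is the $\ell_q$ distance from $\mu$ to $\mathcal V_k^K$.

**Fact 3** (the heavy hitters sketch of [16] with the estimates of [14]; used only for Proposition 1). There is a random linear sketch with $O(k\log K)$ rows and the following guarantee. For each fixed $z$, with probability at least $1-K^{-10}$, it yields in time $k\operatorname{polylog}K$ an $O(k)$-sparse $\hat z$ with $\|\hat z-z\|_\infty\le\sigma_{2k}(z)_2/\sqrt k$.

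**Lemma 1.** *Let $v\in\mathcal Y$ and $a>0$. The set $\mathcal Y\cap B(v,a)$ is covered by at most $e^{Dj}$ balls of radius $2^{-j}a$ centered in $\mathcal Y$, and $\gamma\big((\mathcal Y\cap B(v,a))-v\big)\lesssim a\sqrt D$.*

*Put $\omega_a(t):=a+t^{3/2}a^{-1/2}$, and let $T(v,a)$ be the closed convex hull of the vectors $\pm(y-v)/\omega_a(\|y-v\|)$ for $y\in\mathcal Y$. Then $\operatorname{rad}(T(v,a))\le1$ and $\gamma(T(v,a))\lesssim\sqrt D$.*

*Proof.* A maximal separated set gives a cover at half the radius. Iterating proves the first claim, and Dudley's entropy bound gives the second.

The radius bound follows from $\omega_a(t)\ge t$. Points within distance $a$ of $v$ contribute $O(\sqrt D)$ to the width. On the shell $2^{j-1}a<\|y-v\|\le2^ja$, the denominator is at least $2^{3(j-1)/2}a$. That shell therefore contributes $O(2^{-j/2}\sqrt D)$. Sum over $j\ge1$. ∎

**Lemma 2.** *Let $\Phi$ be a Gaussian block, let $r$ be fixed, and suppose $\operatorname{rad}(T)\le1$. Then*
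$$\Big\|\sup_{t\in T}|\langle t,(\Phi^\top\Phi-I)r\rangle|\Big\|_{L^4}\lesssim\frac{(1+\gamma(T))\|r\|}{\sqrt m}.$$

*Proof.* Assume $\|r\|=1$, and let $P$ be the projection onto $r^\perp$. Then
$$(\Phi^\top\Phi-I)r=(\|\Phi r\|^2-1)r+(\Phi P)^\top\Phi r.$$
The first term has $L^4$ norm $O(m^{-1/2})$. Since $\Phi P$ and $\Phi r$ are independent, the second is distributed as $\|\Phi r\|PG/\sqrt m$, with $G$ independent of $\Phi r$. Finally,
$$\sup_T|\langle t,PG\rangle|\le\sup_T|\langle t,G\rangle|+|\langle r,G\rangle|.$$
By Gaussian concentration, the right side has $L^4$ norm $O(1+\gamma(T))$. ∎

**Lemma 3.** *Let $X_0,X_1,\dots$ be independent copies of a random variable with finitely many values. Let $F$ be any map into $\mathbb R^m$, and let $0<\kappa<1$. Then $\Sigma:=\sum_{j\ge0}\kappa^jF(X_j)$ satisfies*
$$I(X_0;\Sigma)\le m\log(1/\kappa).$$

*Proof.* Write $\Sigma=F(X_0)+\kappa\Sigma'$, where $\Sigma'$ has the law of $\Sigma$ and is independent of $X_0$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$. With $\mathsf h$ denoting differential entropy, put
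$$\Gamma(t):=\mathsf h(\Sigma+tG)-\mathsf h(tG).$$
The vector $\Sigma$ is bounded, say $\|\Sigma\|\le B$. Thus $0\le\Gamma(t)\le\frac m2\log(1+B^2/t^2)$. By scaling,
$$I(X_0;\Sigma+tG)=\mathsf h(\Sigma+tG)-\mathsf h(\kappa\Sigma'+tG)=\Gamma(t)-\Gamma(t/\kappa).$$
Summing over $t=\kappa,\dots,\kappa^n$ gives
$$\frac1n\sum_{j=1}^nI(X_0;\Sigma+\kappa^jG)\le\frac{\Gamma(\kappa^n)}n\le m\log(1/\kappa)+O(1/n).$$
Hence $\liminf_jI(X_0;\Sigma+\kappa^jG)\le m\log(1/\kappa)$. Mutual information is lower semicontinuous under weak convergence, which proves the claim. ∎

**Lemma 4.** *Let $Z$ contain one independent uniform label from each of $s$ disjoint groups of size $M\ge2$. Every random set $V$ of at most $s$ labels satisfies*
$$\mathbb E|V\cap Z|\le\frac{I(Z;V)+s(1-1/M)}{\log M}.$$

*Proof.* If a fixed set $V$ has $v_\ell$ labels in group $\ell$, then
$$\mathbb E_ZM^{|V\cap Z|}=\prod_\ell\big(1+(1-1/M)v_\ell\big)\le e^{s(1-1/M)}.$$
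Apply the Donsker–Varadhan inequality to $|V\cap Z|\log M$, comparing the joint law of $(Z,V)$ with the product of its marginals. ∎
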